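# A Sharp Exponential Lower Bound for Adaptive Weight Learning in Infinite Switch Simulated Tempering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The infinite switch simulated tempering (ISST) method of Martinsson, Lu, Leimkuhler and Vanden-Eijnden learns its temperature weights from a running average along the trajectory. We study how long this takes. For smooth potentials on a torus we prove an explicit pathwise lower bound, valid even when the initial weights are exact. If the energy variance is proportional to the dimension, the bound is exponential for the worst initial configuration. For the continuous-time equations we prove a matching worst-case upper bound, up to factors polynomial in the system parameters and in the Poincaré constant of the ideally weighted ensemble. In particular, the weights converge almost surely from every initial configuration. For the Curie–Weiss magnet with $d$ spins and reciprocal temperatures in $[1,3]$, this Poincaré constant is polynomial, yet the learning time from the ground state is $e^{(c_*+o(1))d}$ with $c_*\approx0.84$. For the harmonic oscillator at large friction, with uniform initial weights, the continuous-time equations need exponential time from every initial configuration with energy of order $d$.

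## 1. Introduction

Simulated tempering [2] speeds up the sampling of a Gibbs distribution by letting the system visit a range of temperatures. It needs a weight for each temperature. The usual choice is the reciprocal of the partition function $Z(\beta)$, which is unknown and must be learned during the simulation. The time spent learning is therefore part of the cost of the method.

Martinsson, Lu, Leimkuhler and Vanden-Eijnden [1] average out the temperature, as in Gao's integrated tempering [3], and couple the resulting Langevin dynamics to a learning rule. A running average of reweighting factors estimates $Z$, and the weights relax towards its normalized reciprocal at a rate set by a parameter $\tau$. They show that the desired weights are a fixed point and observe convergence numerically, with the Monte Carlo rate. They leave open the stability of this fixed point and its basin of attraction.

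Related running averages appear in self-healing umbrella sampling [4], self-adjusted mixture sampling [5] and on-the-fly sampling of expanded ensembles [6]. Almost sure convergence of schemes of this type was proved by Fort et al. [7] and by Benaïm and Bréhier [8], without sharp control of the dependence on dimension. Transients have been analysed in small models, such as the three-state model of [9]. The closest observation to ours is due to Predescu et al. [10]. They point out, on an example with two distributions, that a gain $1/t$ corrects a poor initial guess exponentially slowly, and they introduce mechanisms to counter this.

The rule of [1] has no prescribed gain. Its gain is determined by the trajectory and can be exponentially large, so it might be expected to avoid this problem. We show that it does not. Let $\omega_*\propto1/Z(\beta)$ and $\varphi_q\propto e^{\beta V(q)}$ be probability densities in $\beta$, where $V$ is the potential, and set

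$$
R(q)=\max_\beta\frac{\omega_*(\beta)}{\varphi_q(\beta)},\qquad R=\max_qR(q). \tag{1}
$$

Our results are as follows.

- For smooth $V$ on a torus, learning from the configuration $q_0$ takes time at least $R(q_0)$, up to polynomial factors (Theorem 1). This holds even if the initial weights equal $\omega_*$. A similar bound holds for the discretized algorithm (Proposition 2).

- In continuous time, a time $R$ suffices from every configuration, up to factors polynomial in the system parameters and in the Poincaré constant of the ideal ensemble (Theorem 2). When that constant is polynomial, $\log R$ is thus the exact worst-case exponent. The theorem also gives almost sure convergence for every $\tau>0$. The same formula, with other normalizations, covers continuous-time versions of the rules in [4–6] (Proposition 1).

- Starting where $R(q_0)$ is small need not help. For the harmonic oscillator at large friction with uniform initial weights, the continuous-time rule heats the system by itself and then stalls. This happens from every configuration with energy of order $d$ (Theorem 3).

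- For the Curie–Weiss magnet used as a test in [1], we compute the worst-case exponent (Theorem 4).

The lower bound rests on a monotone quantity of the learning rule. The difficulty in the upper bound is that, while the weights are wrong, the dynamics may mix exponentially slowly. We therefore use local equilibrium only. For this we borrow the coupling of Guillin and Wang [11] and the idea of bounding time-averaged Fisher information from Balasubramanian et al. [12].

Section 2 proves the general bounds, Section 3 treats the discretized algorithm, Section 4 contains the two examples, and Section 5 concludes.

## 2. The Learning Time of the Temperature Weights

### 2.1. The Adaptive Dynamics

Let $V$ be smooth on $(\mathbb R/2\pi\mathbb Z)^d$, with $|V|\le E$. The reciprocal temperature ranges over $[\beta_-,\beta_+]\subset(0,\infty)$, an interval of length $\Delta$. We write $\langle f\rangle=\int f(\beta)\,\nu(d\beta)$, where $\nu$ is either normalized Lebesgue measure or a normalized quadrature rule with positive weights. Throughout, $\beta$ lies in the support of $\nu$, and a *density* is a positive function with $\langle f\rangle=1$.

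With unit mass and unit bath temperature, the adaptive dynamics of [1, Sec. 2.5] is

$$
dq=p\,dt,\qquad dp=-\hat\beta_t\nabla V(q)\,dt-\gamma p\,dt+\sqrt{2\gamma}\,dW, \tag{2}
$$

$$
z_t(\beta)=\frac1t\int_0^t\frac{e^{-\beta V_s}}{\langle\omega_se^{-\beta V_s}\rangle}\,ds,\qquad 
\tau\dot\omega_t=\frac1{z_t}-\lambda_t\omega_t,\qquad \lambda_t=\Big\langle\frac1{z_t}\Big\rangle . \tag{3}
$$

Here $V_t=V(q_t)$ and $\hat\beta_t=\langle\beta\pi_t\rangle$, where $\pi_t$ is the density proportional to $\omega_te^{-\beta V_t}$. Normalizing $\nu$ only divides the parameter $\tau$ of [1] by $\Delta$. The running average is a bounded operator on continuous paths, so $t=0$ causes no difficulty for existence and uniqueness.

Let $\mathcal C$ be the set of positive functions of $\beta$ whose logarithm is $E$-Lipschitz. It is closed under positive linear combinations and reciprocals. We fix $q_0$, take $p_0$ standard Gaussian, and let $\omega_0$ be any density in $\mathcal C$. Both $\omega_0=1$ and $\omega_0=\omega_*$ are allowed. The *learning time* is

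$$
T_\varepsilon=\sup\Big\{t\ge0:\ \max_\beta\Big|\frac{\omega_t(\beta)}{\omega_*(\beta)}-1\Big|>\varepsilon\Big\},\qquad \sup\emptyset=0 .
$$

Put $B=1+2E\Delta$ for Lebesgue measure, and let $B$ be the reciprocal of the smallest weight for a quadrature rule. For $f,g\in\mathcal C$,

$$
fg\le B\langle fg\rangle,\qquad\text{and}\qquad f\le e^{2E\Delta}g\ \text{ if both are densities.} \tag{4}
$$

It is convenient to work with

$$
\theta_t=tz_t,\qquad A_t=\langle1/\theta_t\rangle^{-1},\qquad \hat\omega_t=A_t/\theta_t,\qquad J_t=\langle\log\theta_t\rangle .
$$

The quantities $\theta_t$, $A_t$ and $J_t$ increase in $t$. Moreover $\lambda_t=t/A_t$, $\omega_t\dot\theta_t=\pi_t$ and $\tau\dot\omega_t=\lambda_t(\hat\omega_t-\omega_t)$. With $\Lambda_t=\tau^{-1}\int_0^t\lambda_s\,ds$, the weights are convex combinations of earlier values:

$$
\omega_t=e^{\Lambda_r-\Lambda_t}\omega_r+\int_r^te^{\Lambda_s-\Lambda_t}\hat\omega_s\,d\Lambda_s,\qquad r\le t. \tag{5}
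$$

Hence $\theta_t,\hat\omega_t,\omega_t\in\mathcal C$, and the densities $\omega_t,\hat\omega_t,\pi_t$ are bounded by $B$. Since $e^{-E\Delta}\le\dot\theta_t\le e^{E\Delta}$,

$$
J_t-J_{t/2}\le2E\Delta+1 . \tag{6}
$$

In this section $n\ge2$ is an upper bound for $d$, $E$, $\|\nabla V\|_\infty$, $\|\nabla^2V\|_\infty$, $\beta_+$, $B$, $\gamma^{\pm1}$ and $\tau^{\pm1}$. The letter $C$ denotes absolute constants, which may change from line to line.

### 2.2. A Pathwise Lower Bound

The results of this subsection use only (3). They hold along every continuous path $q_t$.

**Lemma 1.** *For all $t>0$ we have $A_t\le Bt$, that is, $\lambda_t\ge1/B$.*

*Proof.* Let $Q_t=\langle\omega_t^2\theta_t\rangle$. By the Cauchy–Schwarz inequality, $1=\langle\omega_t\rangle^2\le Q_t/A_t$. Using $\hat\omega_t\theta_t=A_t$,

$$
\dot Q_t=\langle\omega_t\pi_t\rangle+\frac{2\lambda_t}{\tau}(A_t-Q_t)\le B .
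$$

Since $Q_0=0$, we get $A_t\le Q_t\le Bt$. ∎

Since $\theta_t$ never decreases, a small value of $\hat\omega_t=A_t/\theta_t$ can be raised only through the growth of $A_t$. We show next that $A_t$ reaches an inverse polynomial size before the energy has had time to change.

**Theorem 1.** *Let $s_0\in(0,1]$ be such that $\Delta|V_s-V_0|\le1$ for $s\le s_0$, and put $C_0=60B(1+\tau E\Delta)/s_0^2$. Then*

$$
\omega_t\le e^{-t/(B\tau)}\omega_0+C_0\,t\,\varphi_{q_0}\qquad\text{for all }t\ge s_0 . \tag{7}
$$

*Consequently,*

$$
T_{1/2}\ge\frac{R(q_0)}{4C_0}-1-2B\tau(1+E\Delta).
$$

*Proof.* Write $\varphi=\varphi_{q_0}$. For $s\le s_0$, the function $\theta_s(\beta)e^{\beta V_0}$ varies over $\beta$ by at most a factor $e$. Therefore $\varphi/e\le\hat\omega_s\le e\varphi$. We bound $A_{s_0}$ from below in two cases.

Suppose first that $\Lambda_{s_0/2}<2E\Delta$. Since $\Lambda_{s_0/2}\ge s_0^2/(8\tau A_{s_0})$, we get $A_{s_0}\ge s_0^2/(16\tau E\Delta)$.

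Otherwise, (4) and (5) give $\omega_s\le(1+e)\varphi\le4\varphi$ on $[s_0/2,s_0]$. On this interval $1=\langle\omega_s\dot\theta_s\rangle\le4\langle\varphi\dot\theta_s\rangle$. Hence $A_{s_0}=\langle\hat\omega_{s_0}\theta_{s_0}\rangle\ge s_0/(8e)$.

In both cases, Lemma 1 gives for $s\ge s_0$

$$
\hat\omega_s\le\frac{A_s}{A_{s_0}}\hat\omega_{s_0}\le C_0\,s\,\varphi .
$$

Inserting this in (5), with $\Lambda_t\ge t/(B\tau)$, proves (7).

Now take $t=R(q_0)/(4C_0)$. We may assume $t\ge1+2B\tau(1+E\Delta)$, since otherwise the second claim is trivial. At the temperature that attains $R(q_0)$, (4) and (7) give $\omega_t/\omega_*\le e^{-2}+1/4<1/2$. ∎

Under (2) the force is bounded, so $\sup_t\mathbb E|p_t|\le n^C$. By Markov's inequality, $s_0=\delta/n^C$ is admissible with probability at least $1-\delta$. With this probability,

$$
T_{1/2}\ge(\delta/n)^C\,R(q_0)-n^C. \tag{8}
$$

To interpret $R$, let $\rho_\beta=e^{-\beta V}/Z(\beta)$ and let $\beta_*$ minimize $Z$. Then

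$$
R(q)=\frac{\omega_*(\beta_*)}{\varphi_q(\beta_*)}\,\max_\beta\frac{\rho_\beta(q)}{\rho_{\beta_*}(q)} . \tag{9}
$$

The prefactor is at least $1/B$. If $V$ has constant sign, both densities peak at the endpoint $\beta_*$, and the prefactor is also at most $B$. In that case $R$ is, up to a factor $B$, the worst cost of sampling $\rho_\beta$ by rejection from the single ensemble $\rho_{\beta_*}$. Note that $\beta_*$ depends on the arbitrary additive constant in $V$.

If $V(q_0)$ is the mean energy at temperature $\beta_0$, then (9) gives

$$
\log\big(BR(q_0)\big)\ge \mathrm{KL}(\rho_{\beta_0}\|\rho_{\beta_*}),
$$

the exponent of direct importance sampling [13]. If $\mathrm{Var}_{\rho_\beta}V\ge cd$ throughout the interval, the right-hand side is at least $cd(\beta_0-\beta_*)^2/2$. Thus $R$ is exponentially large in $d$, whichever zero of energy is used.

### 2.3. A Matching Upper Bound

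The ideal ensemble is $\rho_*=\langle\rho_\beta\rangle$. Let $C_P$ be its Poincaré constant, so that $\mathrm{Var}_{\rho_*}f\le C_P\int|\nabla f|^2\rho_*$. It is always finite on the torus.

**Theorem 2.** *Suppose that also $C_P\le n$. For every $q_0$, every density $\omega_0\in\mathcal C$ and all $\varepsilon,\delta\in(0,1/2]$,*

$$
\mathbb P\Big(T_\varepsilon\le\Big(\frac n{\varepsilon\delta}\Big)^CR\Big)\ge1-\delta .
$$

*In particular, for every smooth $V$ and all $\gamma,\tau>0$, the weights converge uniformly to $\omega_*$ almost surely.*

We first show that the weights vary slowly after a polynomial time, along every path.

**Lemma 2.** *For $t\ge n^C$,*

$$
A_t\ge\frac t{n^C},\qquad \omega_t\theta_t\ge\frac t{n^C},\qquad 
\frac{\dot\theta_t}{\theta_t}+\frac{|\dot\omega_t|}{\omega_t}+\Big|\frac{\omega_t}{\hat\omega_t}-1\Big|\le\frac{n^C}t .
$$

*Proof.* Let $\ell=2B\tau E\Delta$. For $r+\ell\le s\le t$, Lemma 1, (4) and (5) give $\omega_s\le2A_t/\theta_r$. Since $\langle\omega_s\dot\theta_s\rangle=1$, the function $f=\theta_{r+\ell+1}/\theta_r\ge1$ satisfies $\langle f\rangle\ge1+1/(2A_t)$ whenever $r+\ell+1\le t$. By (4),

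$$
J_{r+\ell+1}-J_r=\langle\log f\rangle\ge\Big\langle\frac{f-1}f\Big\rangle\ge\frac{\langle f\rangle-1}{B\langle f\rangle}\ge\frac1{B(1+2A_t)} .
$$

Sum this over the $\lfloor t/(2\ell+2)\rfloor$ disjoint windows in $[t/2,t]$ and compare with (6). This proves the first claim.

Next, (5) with $r=t/2$ gives $\omega_t\ge A_{t/2}/(2\theta_t)$ for $t\ge2B\tau$, which proves the second claim. Hence $\dot\theta_t/\theta_t=\pi_t/(\omega_t\theta_t)\le n^C/t$. Since $\dot A_t/A_t=\langle\hat\omega_t\dot\theta_t/\theta_t\rangle$, also $|\partial_t\log\hat\omega_t|\le n^C/t$.

The ratio $g=\omega/\hat\omega$ solves $\dot g=(\lambda/\tau)(1-g)-g\,\partial_t\log\hat\omega$. For $t\ge n^C$ this implies

$$
\frac d{dt}|g-1|\le-\frac{|g-1|}{2B\tau}+\frac{n^C}t .
$$

Integrating from $t/2$, where $|g-1|\le e^{2E\Delta}$, gives $|g-1|\le n^C/t$. Finally, $\dot\omega/\omega=(\lambda/\tau)(1/g-1)$ and $\lambda_t=t/A_t\le n^C$. ∎

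For fixed weights $\omega\in\mathcal C$, define

$$
m=\Big\langle\frac\omega{\omega_*}\rho_\beta\Big\rangle,\qquad 
F_\beta=\frac{\rho_\beta}m=\frac{\omega_*(\beta)e^{-\beta V}}{\langle\omega e^{-\beta V}\rangle},\qquad \bar F=\langle F_\beta\rangle .
$$

In equilibrium all the $F_\beta$ have the same mean. The next lemma shows that their means agree, relative to their supremum, without any need to reach equilibrium.

**Lemma 3.** *Suppose that $F_\beta\le K$ for all $\beta$ and $q$. Run (2) with the fixed weights $\omega$, from any point $x=(q,p)$. For $T\ge2$,*

$$
\Big|\mathbb E\int_0^T(F_\beta-\bar F)(q_s)\,ds\Big|\le n^CK(1+|p|)\sqrt T .
$$

*Proof.* The process is Langevin dynamics in the potential $U=-\log m$, and $\|\nabla^2U\|_\infty\le n^C$. Let $P_t$ be its semigroup and $\Pi$ its invariant law.

We begin with the coupling of [11]. Given $x'=(q',p')$, let $\psi$ be the cubic polynomial with $\psi(0)=q'-q$, $\dot\psi(0)=p'-p$ and $\psi(1)=\dot\psi(1)=0$. The path $(q_s+\psi,p_s+\dot\psi)$ starts at $x'$ and meets the original path at time $1$. It solves the same equation with an extra drift of size at most $n^C|x-x'|$. By Girsanov's theorem and Hölder's inequality, there is $\sigma\le n^C$ such that

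$$
\mathrm{KL}\big(P_1(x,\cdot)\,\|\,P_1(x',\cdot)\big)\le\tfrac12\sigma^2|x-x'|^2, \tag{10}
$$

$$
\big(P_1h(x')\big)^a\le P_1(h^a)(x)\,\exp\frac{a\sigma^2|x-x'|^2}{2(a-1)}
$$

for $a>1$ and bounded positive $h$. Put $a=1+b|x-x'|$, let $x'\to x$, and optimize over $b>0$. The result is

$$
\frac{|\nabla P_1h|^2}{P_1h}\le2\sigma^2\big[P_1(h\log h)-P_1h\log P_1h\big]. \tag{11}
$$

The adjoint of $P_1$ in $L^2(\Pi)$ is its conjugate by momentum reversal, so it also satisfies (11).

Let $H(s)$ and $I(s)$ be the entropy and Fisher information of the law at time $s$, relative to $\Pi$. Integrating (11) gives $I(s+1)\le2\sigma^2[H(s)-H(s+1)]$ for $s\ge1$. Unbounded densities are handled by truncation and lower semicontinuity. Since $H$ is nonincreasing, (10) and convexity give

$$
\int_2^\infty I(s)\,ds\le2\sigma^2H(1)\le\sigma^4\int|x-x'|^2\,\Pi(dx')\le n^C(1+|p|^2). \tag{12}
$$

Now write the density of $q_s$ as $um$. Taking a marginal does not increase Fisher information, and $\rho_*\le Km$. Hence

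$$
I(s)\ge4\int|\nabla\sqrt u|^2m\ge\frac4{KC_P}\mathrm{Var}_{\rho_*}\sqrt u .
$$

By (4), $\rho_\beta\le B\rho_*$. So $\sqrt u$ lies within $\frac12\sqrt{BKC_PI(s)}$ of the constant $\int\sqrt u\,\rho_*$ in every space $L^2(\rho_\beta)$. Its squared norm in that space is $\mathbb EF_\beta(q_s)\le K$. Therefore

$$
|\mathbb EF_\beta(q_s)-\mathbb EF_{\beta'}(q_s)|\le2K\sqrt{BC_PI(s)} .
$$

Average over $\beta'$, integrate over $[2,T]$, and apply Cauchy–Schwarz with (12). The interval $[0,2]$ contributes at most $2K$. ∎

*Proof of Theorem 2.* Let $X_t=\omega_*\theta_t$ and $S_t=\langle X_t\rangle$. We show that $X_t/S_t$ becomes close to $1$.

Write $F^t_\beta$ for the function $F_\beta$ formed with $\omega_t$. Then $\dot X_t(\beta)=F_\beta^t(q_t)$. By (4),

$$
\langle\omega_te^{-\beta V}\rangle^{-1}\le\max_\beta e^{\beta V}\le B\langle e^{\beta V}\rangle,
$$

and also $S_t\ge\min_\beta\theta_t\ge A_t/B$. Thus

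$$
\dot X_t\le BR\ \text{ for all }t,\qquad S_t\ge t/n^C\ \text{ for }t\ge n^C. \tag{13}
$$

For $t\ge n^C$, Lemma 2 and $X_t\le BS_t$ give, at every configuration,

$$
F_\beta^t\le B\,\omega_*/\omega_t\le n^CS_t/t . \tag{14}
$$

Fix $t_1\ge n^C$ and define

$$
M_t(\beta)=\int_{t_1}^t\frac{(F_\beta^s-\bar F^s)(q_s)}{S_s}\,ds,\qquad M^*(\beta)=\sup_{t\ge t_1}|M_t(\beta)| .
$$

Let $t_{k+1}=t_k+\sqrt{t_k}$ and $D_k=M_{t_{k+1}}-M_{t_k}$. By (14), the total variation of $M$ on the $k$th window is at most $n^Ct_k^{-1/2}$.

On this window, Lemma 2 shows that $\log\omega$ and $\log S$ change by at most $n^Ct_k^{-1/2}$. Freezing them at time $t_k$ in the integrand changes $D_k$ by at most $n^C/t_k$. Freezing $\omega$ in (2) changes the force by at most $n^Ct_k^{-1/2}$. By Girsanov's theorem and Pinsker's inequality, the conditional law of the path then changes by at most $n^Ct_k^{-1/4}$ in total variation. Lemma 3 applies to the frozen process, with $K$ given by (14). Altogether,

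$$
\big|\mathbb E[D_k\mid\mathcal F_{t_k}]\big|\le n^C(1+|p_{t_k}|)\,t_k^{-3/4}.
$$

Since $\sqrt{t_{k+1}}\ge\sqrt{t_k}+1/3$, we have $\sum_kt_k^{-3/4}\le Ct_1^{-1/4}$ and $\sum_kt_k^{-1}\le Ct_1^{-1/2}$. Sum the conditional means, using $\mathbb E|p_t|\le n^C$, and apply Doob's inequality to the remaining martingale. This gives

$$
\mathbb EM^*(\beta)\le n^Ct_1^{-1/4}.
$$

Now $X_t-S_t=X_{t_1}-S_{t_1}+\int_{t_1}^tS_s\,dM_s$. Because $S$ increases, integration by parts bounds the integral by $2S_tM^*$. By (13),

$$
\Big\langle\Big|\frac{X_t}{S_t}-1\Big|\Big\rangle\le\frac{n^CR\,t_1}t+2\langle M^*\rangle\qquad\text{for all }t\ge t_1. \tag{15}
$$

The function $X_t/S_t$ is $2EB$-Lipschitz in $\beta$. For either choice of $\nu$, a bound $\varepsilon^2/n^C$ on the left side of (15) therefore implies $\max_\beta|X_t/S_t-1|\le\varepsilon/10$. Take $t_1$ to be a sufficiently large power of $n/(\varepsilon\delta)$. By Markov's inequality, with probability at least $1-\delta$ this bound holds for all $t\ge Rt_1^2$.

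Finally, $\hat\omega_t$ is the density proportional to $\omega_*/X_t$, and $|\omega_t/\hat\omega_t-1|\le n^C/t$. Hence $T_\varepsilon\le Rt_1^2$. Letting $\delta\to0$ shows that every $T_\varepsilon$ is almost surely finite. ∎

The function $R(q)$ is convex in $V(q)$, so it is maximized at a minimum or a maximum of $V$. From that configuration, (8) and Theorem 2 give $\log(1+T_{1/2})=\log R+O(\log n)$ with probability at least $1-1/n$.

### 2.4. Other Normalizations

Let $\mathcal N$ be a positive functional on positive functions of $\beta$ that is monotone and homogeneous of degree one. Consider the rule that keeps the definition of $\theta_t$ but sets $\omega_t=\mathcal N(\theta_t)/\theta_t$. The choices $\langle\theta\rangle$, $\exp\langle\log\theta\rangle$ and $\theta(\beta_0)$ give continuous-time, infinite switch versions of the rules in [4], [5] and [6], respectively.

**Proposition 1.** *The bounds of (8) and Theorem 2 hold for every adapted solution of this rule, provided that in (1) and in the definition of $T_\varepsilon$ we use*

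$$
\omega_*=\mathcal N(Z)/Z,\qquad \varphi_q=\mathcal N(e^{-\beta V(q)})\,e^{\beta V(q)} .
$$

*Proof.* Let $N_t=\mathcal N(\theta_t)$. Then $\dot\theta_t/\theta_t=\pi_t/N_t$. Monotonicity and homogeneity give $\min\pi_t\le\dot N_t\le\max\pi_t\le B$ for almost every $t$.

On $(0,s_0]$ we have $\pi_s\ge e^{-2}$ and $\omega_s\le e\varphi_{q_0}$. Hence for $t\ge s_0$,

$$
\omega_t\le(N_t/N_{s_0})\,\omega_{s_0}\le e^3Bt\,\varphi_{q_0}/s_0 .
$$

This gives (8).

For the upper bound, $\dot J_t=1/N_t$ and (6) give $N_t\ge t/(4E\Delta+2)$. So Lemma 2 holds with $N_t$ in place of $A_t$ and $\hat\omega=\omega$. Next,

$$
\mathcal N(e^{-\beta V})\le N_t\max_\beta(e^{-\beta V}/\theta_t)\le B\langle\omega_te^{-\beta V}\rangle,\qquad \min X_t\le N_t\le\max X_t .
$$

These inequalities give (13). The proof of Theorem 2 now applies, with $\omega_t/\omega_*=N_t/X_t$ in its last step. ∎

For example, $\mathcal N(\theta)=\theta(\beta_0)$ gives exactly $R=\max_\beta\|\rho_\beta/\rho_{\beta_0}\|_\infty$.

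## 3. The Discretized Algorithm

The lower bound survives discretization in time. Let $q_1,q_2,\dots$ be any sequence of configurations. In our notation, the update of [1, Sec. 3] is

$$
\theta_j=\theta_{j-1}+\frac{e^{-\beta V_j}}{\langle\omega_je^{-\beta V_j}\rangle},\qquad 
\omega_{j+1}=\frac{(1-h)\,\omega_j+h\Delta\,\lambda_j\hat\omega_j}{1-h+h\Delta\,\lambda_j}.
$$

Here $\theta_0=0$, $\lambda_j=j/A_j$, and $h\in(0,1]$ is the ratio of the time step to the relaxation parameter of [1]. The initial density $\omega_1$ lies in $\mathcal C$.

**Proposition 2.** *With $\kappa=1+B/(h\Delta)$,*

$$
\omega_j\le\kappa B\,j\,e^{\Delta|V_2-V_1|}\,\varphi_{q_1}\qquad\text{for all }j\ge2 .
$$

*Proof.* The density $\hat\omega_j$ minimizes the convex functional $\langle\omega^2\theta_j\rangle$, with minimum $A_j$. Therefore

$$
A_j\le\langle\omega_{j+1}^2\theta_j\rangle\le\langle\omega_j^2\theta_j\rangle\le\langle\omega_j^2\theta_{j-1}\rangle+B,
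$$

and by induction $A_j\le Bj$.

At the first step, $\hat\omega_1=\varphi_{q_1}$ and $\omega_1=\pi_1/\theta_1\le B\lambda_1\varphi_{q_1}$. Thus $\omega_2\le\kappa\varphi_{q_1}$. The second increment of $\theta$ then gives $\theta_2\varphi_{q_1}\ge e^{-\Delta|V_2-V_1|}/\kappa$.

It follows that $\hat\omega_j\le Bj/\theta_2$ satisfies the claimed bound. So does $\omega_j$, which is a convex combination of $\omega_2,\hat\omega_2,\dots,\hat\omega_{j-1}$. ∎

Two steps therefore fix the delay. From then on, the weights cannot be within a factor $2$ of $\omega_*$ before step $R(q_1)e^{-\Delta|V_2-V_1|}/(2\kappa B)$. If $|p|$ and $|\nabla V|$ are $O(\sqrt d)$, a time step of length $s$ changes $V$ by $O(sd)$. The exponent per degree of freedom is then preserved up to $O(s)$.

## 4. Examples

### 4.1. Harmonic Oscillator

Let $V=|q|^2/2$ on $\mathbb R^d$, and let $\nu$ be normalized Lebesgue measure. Then $\omega_*\propto\beta^{d/2}$ and $\beta_*=\beta_+$. If $|q_0|^2\le d/\beta_+$, then $R(q_0)$ is only polynomial, which suggests starting from a cold configuration. The next result shows that this fails as well.

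**Theorem 3.** *There is $\gamma_0=\gamma_0(\beta_-,\beta_+)$ with the following property. Fix $\gamma\ge\gamma_0$, $\tau>0$ and $v,\delta\in(0,1)$. Run (2)–(3) with $\omega_0=1$ and standard Gaussian $p_0$. There is $c>0$ such that, for all large $d$ and every $q_0$ with $v\le|q_0|^2/d\le1/v$,*

$$
\mathbb P\big(T_{1/2}\ge e^{cd}\big)\ge1-\delta .
$$

This includes canonical initial data at any fixed temperature. The proof shows that the rule first heats the system, and that it then records high energies before the system can cool again.

*Proof.* Let $\bar\beta=(\beta_-+\beta_+)/2$, let $x_1$ be the midpoint of $1/\beta_+$ and $1/\bar\beta$, and put $\eta=(1-\bar\beta x_1)/2>0$. Choose $\gamma_0$ so that

$$
\gamma^2\ge4\beta_+,\qquad \beta_+/\gamma^2\le\eta/2,\qquad 8/\gamma^2\le x_1-1/\beta_+ .
$$

We work on $[0,t_1]$, where the constant $t_1$ is fixed in Step 4. Until then, $c$ and $C$ denote positive constants independent of $d$ and $t_1$. The symbol $\asymp$ means equality up to such constants, and $o(1)$ refers to $d\to\infty$.

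The variables $x=|q|^2/d$, $y=q\cdot p/d$ and $k=|p|^2/d$ satisfy

$$
\dot x=2y,\qquad dy=(k-\hat\beta x-\gamma y)\,dt+dM^1,\qquad dk=\big(-2\hat\beta y-2\gamma(k-1)\big)dt+dM^2. \tag{16}
$$

The martingales $M^i$ have quadratic variation $O(t/d)$ while $x+k$ stays bounded. The function $\gamma^2x+2\gamma y+2k$ is comparable to $x+k$, and its drift is at most $4\gamma-\gamma(\beta_-x+k)$. By stopping and Doob's inequality on dyadic intervals, with probability $1-o(1)$,

$$
x+k\le C\quad\text{and}\quad|M^i_t|\le o(1)(t+d^{-1/2})\quad\text{on }[0,t_1],\qquad k_0=1+o(1).
$$

Also $|y_0|\le D/\sqrt d$ with probability at least $1-\delta/2$, for a constant $D\ge1$. We work on the intersection of these events and set $t_0=8D/(\eta\sqrt d)$.

Define $Y_t=\theta_t(\beta_+)$, $g_t=\dot Y_t$ and $G_t=\langle\hat\omega_te^{(\beta_+-\beta)V_t}\rangle$. Then

$$
g_t=\langle\omega_te^{(\beta_+-\beta)V_t}\rangle^{-1}\le1,\qquad \theta_t(\beta)=\int_0^te^{(\beta_+-\beta)V_s}g_s\,ds, \tag{17}
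$$

$$
\frac{\dot g}{g}=\frac\lambda\tau(1-gG)-(\beta_+-\hat\beta)\dot V,\qquad \lambda gG=t\dot J . \tag{18}
$$

By (17) and $V\le Cd$, we have $\lambda_t\ge ct/(Y_td)$. As long as $V$ has stayed above $cd$, we have $\lambda_t\asymp t/(Y_td)$.

*Step 1: the initial layer.* On $[0,t_0]$ we have $|\dot V|\le C\sqrt d$, so the total variation of $V$ is at most $C$. Consequently

$$
\langle\hat\omega_se^{(\beta_+-\beta)V_t}\rangle\le Cd\qquad\text{for }s,t\le t_0. \tag{19}
$$

Also $g_0\le e^{-cd}$. Consider times in $[0,t_0]$ before $gG$ first reaches $1/2$. By (18), the function $g\exp\int(\beta_+-\hat\beta)\dot V$ is increasing, is comparable to $g$, and has derivative comparable to $(t/d)\,\partial_t\log Y$. Integrating by parts,

$$
g_t\asymp g_0+\frac1d\int_0^t\log\frac{Y_t}{Y_s}\,ds . \tag{20}
$$

Since $g$ is comparable to an increasing function, $Y_t\ge(1+c)Y_{t/2}$ and $Y_t\le Ctg_t$. The first inequality and (20) give $g_t\ge ct/d$, and hence $Y_t\ge ct^2/d$. Substituting these bounds in (20), the quantity $a=g_td/t$ satisfies

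$$
a\le C\big(g_0d/t+1+\log_+a\big).
$$

Therefore $g_t\le C(g_0+t/d)=O(d^{-3/2})$. By (19), $gG$ never reaches $1/2$ on $[0,t_0]$, and

$$
Y_{t_0}\asymp d^{-2},\qquad g_{t_0}\le Ct_0/d . \tag{21}
$$

Moreover $1/g_t\ge cd^{3/2}$, while by (19) the integral term in (5), with $r=0$, contributes at most $Cd$ to $1/g_t$. So the remnant of $\omega_0$ dominates $\pi_t$, and $\hat\beta_t=\beta_-+o(1)$ on $[0,t_0]$.

*Step 2: heating.* Let $t_*$ be the first time $t\ge t_0$ at which $x_t\ge x_1$. We claim that

$$
t_*\le C,\qquad y_{t_*}\ge-o(1),\qquad Y_{t_*}\le Cd^{-2}. \tag{22}
$$

If $t_*=t_0$, this follows from Step 1. Otherwise (16) gives $y_t\ge\eta(t-t_0/4)$ on $[0,t_0]$. Thus $y_{t_0}>0$ and $V_{t_0}=\max_{s\le t_0}V_s$.

After $t_0$, as long as $y>0$ and $x<x_1$, the energy stays at its running maximum. Then $\theta_s(\beta)e^{\beta V_t}$ is nondecreasing in $\beta$ for every $s\le t$. By (5), $\pi_t$ is nonincreasing in $\beta$, so $\hat\beta_t\le\bar\beta$.

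During this period, (16) gives successively $k\le1+o(1)$, $y\le1/\gamma+o(1)$ and $k\ge1-\beta_+/\gamma^2-o(1)$. Hence $k-\hat\beta x\ge\eta$, and

$$
y_t\ge\frac\eta\gamma(1-e^{-\gamma t})-\frac D{\sqrt d}-o(1)\,t\ge c\min(t,1)\qquad(t\ge t_0).
$$

So $y$ stays positive until $t_*$, we have $t_*\le C$, and $\dot V\ge ctd$ on $[t_0,t_*]$.

Put $w=d^2Y$. Since $\beta_+-\hat\beta\ge\Delta/2$, equation (18) gives on $[t_0,t_*]$

$$
\partial_t(gd/t)\le\dot g\,d/t\le(C/w-c)\,\dot w .
$$

Integrating and using (21), we get $0\le C+C\log w_t-cw_t$. So $w_t\le C$, which proves (22).

*Step 3: the system stays hot.* Let $\alpha\le2/\gamma$ be the smaller root of $\beta_+\alpha^2-\gamma\alpha+1=0$. Define

$$
\xi_1=x-1/\beta_+,\qquad \xi_2=\xi_1+\alpha y,\qquad \xi_3=\xi_1+2\alpha y+\alpha^2(k-1).
$$

With $u=\beta_+-\hat\beta\ge0$, equation (16) shows that their drifts are, respectively,

$$
\frac2\alpha(\xi_2-\xi_1),\qquad \frac{\xi_3}\alpha-\gamma\xi_2+\alpha ux,\qquad -2\alpha\beta_+\xi_3+2\alpha u\Big(\xi_2+\frac1{\beta_+}\Big).
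$$

While all three variables are nonnegative, the drift of $\xi_i$ is at least $-2\gamma\xi_i$. At time $t_*$ they all exceed $(x_1-1/\beta_+)/2-o(1)$. Hence $\xi_i\ge ce^{-2\gamma t_1}-o(1)$ on $[t_*,t_1]$. So there is $\beta'\in(\beta_-,\beta_+)$, depending on $t_1$ but not on $d$, such that

$$
V_t\ge E':=\frac d{2\beta'}\qquad\text{on }[t_*,t_1]. \tag{23}
$$

*Step 4: the high energies are recorded.* Integrate (18) over $[t/2,t]$, where $1\le t\le t_1$. We use $e^{-Cd}\le g\le1$, $|\dot V|\le Cd$, and (6) with $E=Cd$. The result is $\Lambda_t-\Lambda_{t/2}\le Ctd$. The left side is at least $ct^2/(Y_td)$, so $Y_t\ge ct/d^2$.

By (22), we can now fix $t_1$ so large that $Y_{t_1}\ge Y_{t_*}+2d^{-2}$. Then there is $s\in[t_*,t_1]$ with $Y_s\ge Y_{t_*}+d^{-2}$ and $g_s\ge d^{-2}/t_1$. By (17) and (23),

$$
\theta_s(\beta')\ge d^{-2}e^{(\beta_+-\beta')E'}.
$$

Since $V\ge0$, the density $\omega_s$ is nondecreasing in $\beta$, so $\omega_s(\beta_+)\ge1$. Together with $\pi_s\le Cd$, this gives

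$$
\omega_s(\beta')/\omega_s(\beta_+)\le Ct_1d^3e^{-(\beta_+-\beta')E'}.
$$

For every $r\ge s$ we have $\hat\omega_r(\beta')/\hat\omega_r(\beta_+)=Y_r/\theta_r(\beta')\le r/\theta_s(\beta')$. Put $b=\beta_+/\beta'>1$. By (5), for all $t\ge t_1$,

$$
\frac{\omega_t(\beta')}{\omega_t(\beta_+)}\le Cd^3t\,e^{-\frac d2(b-1-\log b)}\;\frac{\omega_*(\beta')}{\omega_*(\beta_+)} .
$$

Since $b-1-\log b>0$, the weights remain wrong for an exponentially long time. ∎

### 4.2. Curie–Weiss Magnet

Now take the zero-field magnet

$$
V(q)=-\frac1{2d}\Big(\sum_{i=1}^d\cos q_i\Big)^2,
$$

with $\nu$ uniform on $[1,3]$, the temperature range used in [1]. Let $I_0$ and $I_1$ denote the modified Bessel functions.

**Theorem 4.** *The ideal ensemble satisfies $C_P=O(d^3)$. Fix $\gamma,\tau>0$ and $\varepsilon\in(0,1/2]$, and start (2)–(3) at the ground state $q_0=0$, with any density $\omega_0\in\mathcal C$. Then, in probability as $d\to\infty$,*

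$$
\frac1d\log T_\varepsilon\longrightarrow c_*=1-\max_x\Big(\log I_0(x)-\frac{x^2}6\Big)\approx0.84 .
$$

*No initial configuration has a larger exponent.*

The first assertion is an analogue of the rapid mixing result of Madras and Zheng [14] for discrete spins.

*Proof.* Let $\mu_x$ be the product measure whose factors are proportional to $e^{x\cos q_i}$. The Hubbard–Stratonovich transformation gives $\rho_*=\int\mu_x\,g(x)\,dx$, where $g=\langle g_\beta\rangle$ and

$$
g_\beta(x)\propto\exp\big(d\,[\log I_0(x)-x^2/(2\beta)]\big)
$$

is an even probability density.

Recall that $I_1(x)/(xI_0(x))=\sum_k2/(x^2+j_k^2)$, where the $j_k$ are the positive zeros of the Bessel function of order zero. This ratio decreases strictly from $1/2$. So $g_\beta$ is unimodal on $[0,\infty)$, and its mode $x(\beta)$ is continuous and nondecreasing, with $x(1)=0$ and $x(3)\le3$. Also $(\log g_\beta)'\le-d/3$ for $x\ge4$, and hence $\max g_\beta\ge c$.

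For $|x|\le4$, the function $\log g_\beta(x)$ is $O(d)$-Lipschitz in $\beta$. Every point of $[0,x(3)]$ is the mode of some $g_\beta$, so $g\ge c/d$ on this interval. Beyond it $g$ decreases, exponentially fast for $x\ge4$. Therefore

$$
\int_x^\infty g\le Cd\cdot g(x)\qquad\text{for all }x\ge0 .
$$

By Cheeger's inequality, $g$ has Poincaré constant $O(d^2)$.

Each factor of $\mu_x$ is unimodal on the circle. So $\mu_x$ has a Poincaré constant bounded uniformly in $x$ and $d$. Moreover,

$$
|\partial_x\mu_x(f)|^2=\mathrm{Cov}_{\mu_x}\Big(f,\sum_i\cos q_i\Big)^2\le d\cdot\mathrm{Var}_{\mu_x}f .
$$

The law of total variance now gives $C_P=O(d^3)$. We may therefore take $n$ polynomial in $d$.

Since $V\le0$, we have $\beta_*=1$. The ratio $\rho_\beta(q)/\rho_1(q)$ is largest when $V(q)=-d/2$ and $\beta=3$. By (9), both $R$ and $R(0)$ equal $e^dZ(1)/Z(3)$ up to a factor $B$. Laplace's method gives

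$$
\frac1d\log Z(\beta)\to\log2\pi+\max_x\Big(\log I_0(x)-\frac{x^2}{2\beta}\Big),
$$

and the maximum vanishes at $\beta=1$. Hence $d^{-1}\log R\to c_*$. The theorem follows from (8) and Theorem 2. ∎

## 5. Concluding Remarks

For smooth potentials on a torus, the learning rule of [1] converges from every configuration, for every relaxation parameter. When the ideal ensemble has a polynomial Poincaré constant, its worst-case learning time is $R$ up to polynomial factors. The exponent is unchanged by any polynomial tuning of $\gamma$ or $\tau$, and even by exact initial weights. Reducing it requires changing the rule. Our lower bounds do not cover the larger initial gains of [5] or the history forgetting of [10].

Some questions remain open. Theorems 2 and 3 concern the continuous-time equations, and we have not proved their analogues at a fixed time step. We have also not determined the exponent from a general initial configuration. Theorem 3 shows that it can exceed the one given by $R(q_0)$.

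## References

1. A. Martinsson, J. Lu, B. Leimkuhler and E. Vanden-Eijnden. Simulated tempering method in the infinite switch limit with adaptive weight learning. arXiv:1809.05066, 2018.
2. E. Marinari and G. Parisi. Simulated tempering: a new Monte Carlo scheme. *Europhys. Lett.* 19:451, 1992.
3. Y. Q. Gao. An integrate-over-temperature approach for enhanced sampling. *J. Chem. Phys.* 128:064105, 2008.
4. S. Marsili, A. Barducci, R. Chelli, P. Procacci and V. Schettino. Self-healing umbrella sampling: a non-equilibrium approach for quantitative free energy calculations. *J. Phys. Chem. B* 110:14011, 2006.
5. Z. Tan. Optimally adjusted mixture sampling and locally weighted histogram analysis. *J. Comput. Graph. Stat.* 26:54, 2017.
6. M. Invernizzi, P. M. Piaggi and M. Parrinello. Unified approach to enhanced sampling. *Phys. Rev. X* 10:041034, 2020.
7. G. Fort, B. Jourdain, T. Lelièvre and G. Stoltz. Self-healing umbrella sampling: convergence and efficiency. arXiv:1410.2109, 2014.
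8. M. Benaïm and C.-E. Bréhier. Convergence analysis of adaptive biasing potential methods for diffusion processes. arXiv:1707.04880, 2017.
9. G. Fort, B. Jourdain, E. Kuhn, T. Lelièvre and G. Stoltz. Efficiency of the Wang–Landau algorithm: a simple test case. *Appl. Math. Res. Express* 2014:275, 2014.
10. C. Predescu, M. Snarski, A. Robinson-Mosher, D. Sritharan, T. Szalay and D. E. Shaw. Times Square sampling: an adaptive algorithm for free energy estimation. arXiv:2112.05109, 2021.
11. A. Guillin and F.-Y. Wang. Degenerate Fokker–Planck equations: Bismut formula, gradient estimate and Harnack inequality. *J. Differential Equations* 253:20, 2012.
12. K. Balasubramanian, S. Chewi, M. A. Erdogdu, A. Salim and M. Zhang. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. *Proc. COLT*, 2022.
13. S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.* 28:1099, 2018.
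14. N. Madras and Z. Zheng. On the swapping algorithm. *Random Structures Algorithms* 22:66, 2003.
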